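# Local Convergence of Robust BoostConv: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citro and Palitta proved that robust BoostConv converges linearly to a zero of a nonlinear map. Their result assumes that the Jacobian is invertible and satisfies a Lipschitz condition at that zero, that the iteration matrix is close enough to the inverse Jacobian, and that the initial guess is close enough to the zero.

We give a short, self-contained proof of this theorem. It consists of one identity for the error and one lemma of plane geometry, and it needs no matrix factorization, condition number, or updated inverse Jacobian. The explicit contraction factor it produces never exceeds the original one. As in the original theorem, the method is applied at every iteration, in exact arithmetic.

## 1. Introduction

Many solvers for a nonlinear system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

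replace the inverse Jacobian in Newton's method by a fixed matrix $B$, which leads to the iteration

$$x_{k+1}=x_k+Br_k,\qquad r_k=-F(x_k). \tag{1.2}$$

Anderson acceleration [1] and the BoostConv algorithm [6] seek to speed up such schemes by fitting the current residual with earlier residual differences.

The difficulty in analyzing these methods is that the coefficients of the fit can be large. Toth and Kelley [14] proved local convergence of Anderson acceleration for smooth contractions, assuming for general window sizes that the coefficients stay bounded. Other analyses require the stored differences to be sufficiently independent. This approach goes back to Gay and Schnabel [9], and was developed by Rohwedder and Schneider [13] and by Brezinski, Cipolla, Redivo-Zaglia, and Saad [2]. Chupin, Dupuy, Legendre, and Séré [5] derived a priori coefficient bounds from a restart rule. Pollock and Rebholz [11, 12] derived them from an angle condition, by estimating each entry of the inverse of a triangular QR factor.

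Citro and Palitta [7] recently equipped BoostConv with an angle test and proved local linear convergence of the resulting *robust* method. Their proof adapts [2] and rests on three lemmas. The first compares transformed steps with the inverse Jacobian, column by column. The second bounds the condition number of a scaled triangular factor through a Neumann series. The third estimates a low-rank update of $B$ in the Frobenius norm.

This paper proves their theorem [7, Theorem 3.8] without any of these steps. The test in [7] keeps each new column at an angle from the older ones. Since angles are symmetric, it also keeps every combination of the older columns at an angle from the new one. Adding a term to a combination of columns can therefore shrink its length by at most a fixed factor. This bounds the coefficients, and convergence follows from the triangle inequality.

The plan of controlling the error through the coefficients comes from [14], and that of controlling the coefficients through angles is found in [11]. The geometric fact we use is classical: it is the planar case of the formula for the norm of an oblique projection [3]. Our contribution is to apply this fact in place of the matrix estimates, and so to obtain the full theorem of [7] from one short lemma.

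Section 2 recalls the algorithms. Section 3 contains the proof, with the geometric lemma in section 3.1 and the convergence theorem in section 3.2. Conclusions are given in section 4.

## 2. Background material

Throughout, $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Empty sums are zero, and the span of an empty family is $\{0\}$.

### 2.1. Anderson acceleration

At iteration $k$, Anderson acceleration has at its disposal some earlier steps $s_1,\dots,s_m$ and the corresponding differences $v_1,\dots,v_m$ of values of $F$. It chooses coefficients $\gamma_i$ that minimize the norm of $z=r_k-\sum_i\gamma_iv_i$, and sets

$$x_{k+1}=x_k+\sum_{i=1}^m\gamma_is_i-\beta z, \tag{2.1}$$

where $\beta$ is a scalar mixing parameter; see, e.g., [8].

### 2.2. Robust BoostConv

BoostConv replaces (1.2) by

$$x_{k+1}=x_k+B\xi_k, \tag{2.2}$$

where $\xi_k$ is a corrected residual. The robust variant computes $\xi_k$ as follows.

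**Algorithm 2.1** (Robust BoostConv [7, Algorithm 3.1]). Fix a window $N\ge1$ and a threshold $\tau\in(0,1)$. Let $V_0,W_0$ be empty and $\xi_0=r_0$. For $k\geq1$:

1. Set $v=r_{k-1}-r_k$ and $w=\xi_{k-1}-v$.
2. Let $\widetilde V,\widetilde W$ be copies of $V_{k-1},W_{k-1}$. If they have $N$ columns, remove the first column of each.
3. If $\operatorname{dist}(v,\operatorname{Range}\widetilde V)\le\tau\|v\|$, set $V_k=V_{k-1}$ and $W_k=W_{k-1}$. Otherwise, set $V_k=[\widetilde V,v]$ and $W_k=[\widetilde W,w]$.
4. Set $\xi_k=r_k+W_kc_k$, where $c_k$ minimizes $\|r_k-V_kc\|$. If $V_k$ is empty, $\xi_k=r_k$.

In [7], the distance in step 3 and the minimizer in step 4 are computed from an updated QR factorization of $V_k$. In exact arithmetic this has no effect on the iterates.

## 3. BoostConv and the size of its coefficients

Fix $k\ge0$. Let $v_1,\dots,v_m$ and $w_1,\dots,w_m$ be the columns of $V_k$ and $W_k$, where $0\le m\le N$, and write $c_k=(\gamma_1,\dots,\gamma_m)^T$. The least squares problem in step 4 gives an orthogonal splitting of the residual,

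$$r_k=\sum_{i=1}^m\gamma_iv_i+z,\qquad \Big\|\sum_{i=1}^m\gamma_iv_i\Big\|\le\|r_k\|,\qquad \|z\|\le\|r_k\|. \tag{3.1}$$

Each pair $v_i,w_i$ was created at some iteration $j=j(i)$ with $1\le j\le k$. Hence

$$v_i=F(x_j)-F(x_{j-1}),\qquad Bw_i=s_i-Bv_i,\qquad\text{where } s_i:=x_j-x_{j-1}=B\xi_{j-1}. \tag{3.2}$$

Inserting $\xi_k=r_k+\sum_i\gamma_iw_i$ in (2.2), we obtain

$$x_{k+1}=x_k+\sum_{i=1}^m\gamma_is_i+Bz. \tag{3.3}$$

This is the Anderson step (2.1) with $B$ in place of $-\beta I$, as observed in [7].

### 3.1. The rejection test

The stored columns satisfy

$$\operatorname{dist}\big(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\}\big)\ge\tau\|v_i\|,\qquad i=1,\dots,m. \tag{3.4}$$

Indeed, the inequality held strictly when $v_i$ was accepted in step 3. Since then, the columns preceding $v_i$ can only have been removed, which does not decrease the distance. In particular, the columns are independent and $c_k$ is unique.

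The next lemma shows that (3.4) limits cancellation among the columns.

**Lemma 3.1.** *Let $\tau\in(0,1)$ and $m\ge1$, and let $v_1,\dots,v_m\in\mathbb R^n$ satisfy (3.4). Then, for all real $\gamma_1,\dots,\gamma_m$,*

$$\Big\|\sum_{i=1}^m\gamma_iv_i\Big\|\ \ge\ \tau^{m-1}\max_{1\le i\le m}\|\gamma_iv_i\|.$$

*Proof.* We use induction on $m$, the case $m=1$ being trivial. For $m\ge2$, set $p=\sum_{i<m}\gamma_iv_i$ and $u=\gamma_mv_m$. We claim that

$$\|p+u\|\ge\tau\max\{\|p\|,\|u\|\}. \tag{3.5}$$

This is clear if $p=0$ or $u=0$. Otherwise, let $\theta\in[0,\pi]$ be the angle between $p$ and $u$. The distance from $u$ to the line spanned by $p$ is $\|u\|\sin\theta$, so (3.4) gives $\sin\theta\ge\tau$. The component of $p+u$ orthogonal to $p$ has length $\|u\|\sin\theta$, and its component orthogonal to $u$ has length $\|p\|\sin\theta$. Neither exceeds $\|p+u\|$, which proves (3.5).

By the induction hypothesis, $\|p\|\ge\tau^{m-2}\max_{i<m}\|\gamma_iv_i\|$. Also $\|u\|\ge\tau^{m-2}\|\gamma_mv_m\|$, so the result follows from (3.5). ∎

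### 3.2. Convergence properties

We work in the setting of [7, Assumption 3.4], and write $U_t=\{x:\|x-x_*\|\le t\}$.

**Assumption 3.2.** *The map $F$ is differentiable on an open convex set $E$ containing a zero $x_*$ of $F$. The matrix $J:=F'(x_*)$ is invertible, and there is $L\ge0$ such that*

$$\|F'(x)-J\|\le L\|x-x_*\|\qquad\text{for all }x\in E.$$

As in [7], let $\kappa,\rho>0$ be any constants such that $U_\kappa\subseteq E$ and

$$\rho^{-1}\|x-y\|\le\|F(x)-F(y)\|\le\rho\|x-y\|\qquad\text{for all }x,y\in U_\kappa. \tag{3.6}$$

Such constants exist because $J$ is invertible and, by the mean value inequality, $x\mapsto F(x)-Jx$ is $L\kappa$-Lipschitz on $U_\kappa$.

**Theorem 3.3.** *Under Assumption 3.2, let $\{x_k\}$ be generated by (2.2) and Algorithm 2.1. Let $\delta\ge0$ and $0<\varepsilon\le\kappa$ satisfy*

$$\|B-J^{-1}\|\le\delta,\qquad\|x_0-x_*\|\le\varepsilon.$$

*Set $\eta:=\|J^{-1}\|L\varepsilon$, and suppose that*

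$$b:=\eta+\big(\delta+N\tau^{1-N}\eta\rho\big)\rho<1.$$

*Then, for all $k\ge0$, we have $x_{k+1}\in U_\varepsilon$ and $\|x_{k+1}-x_*\|\le b\|x_k-x_*\|$.*

*Proof.* Let $g(x)=x-x_*-J^{-1}F(x)$. Then $g(x_*)=0$, and $g'(x)=J^{-1}(J-F'(x))$ has norm at most $\eta$ on $U_\varepsilon$. By the mean value inequality, $g$ is $\eta$-Lipschitz on $U_\varepsilon$.

Let $k\ge0$ and assume that $x_0,\dots,x_k\in U_\varepsilon$. By (3.2), $s_i-J^{-1}v_i=g(x_j)-g(x_{j-1})$ with $j=j(i)$. Together with (3.6), this gives

$$\|s_i-J^{-1}v_i\|\le\eta\|s_i\|\le\eta\rho\|v_i\|.$$

Adding $0=J^{-1}\big(r_k-\sum_i\gamma_iv_i-z\big)$ to (3.3) yields the identity

$$x_{k+1}-x_*=g(x_k)+\sum_{i=1}^m\gamma_i\big(s_i-J^{-1}v_i\big)+(B-J^{-1})z. \tag{3.7}$$

By Lemma 3.1 and (3.1), each of the at most $N$ numbers $\|\gamma_iv_i\|$ is bounded by $\tau^{1-N}\|r_k\|$. Moreover, $\|z\|\le\|r_k\|\le\rho\|x_k-x_*\|$ by (3.1) and (3.6). Taking norms in (3.7), we get

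$$\|x_{k+1}-x_*\|\le\eta\|x_k-x_*\|+\big(N\tau^{1-N}\eta\rho+\delta\big)\|r_k\|\le b\|x_k-x_*\|.$$

Since $b<1$, we have $x_{k+1}\in U_\varepsilon$, and the theorem follows by induction on $k$. ∎

The first iteration needs no separate treatment, as it is the case $m=0$, $z=r_0$. We now recover the theorem of Citro and Palitta with its original constants.

**Corollary 3.4** ([7, Theorem 3.8]). *Under Assumption 3.2, let $\{x_k\}$ be generated by (2.2) and Algorithm 2.1, with $\|B-J^{-1}\|\le\delta$, $\|x_0-x_*\|\le\varepsilon$, and $0<\varepsilon\le\kappa$. Define*

$$C=\|J^{-1}\|L\rho,\qquad \bar\kappa(\tau,N)=N^{3/2}\tau^{-1}(1+\tau^{-1})^{N-1},\qquad \alpha(N)=\sqrt{\tfrac{N(N+1)(2N+1)}{6}},$$

*and suppose that*

$$a:=\|J^{-1}\|L\varepsilon+\big(\delta+C\bar\kappa(\tau,N)\,\varepsilon\,\alpha(N)\big)\rho<1.$$

*Then, for every $q\in[a,1)$ and all $k\ge0$,*

$$x_{k+1}\in U_\varepsilon\subseteq E\qquad\text{and}\qquad\|x_{k+1}-x_*\|\le q\|x_k-x_*\|.$$

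*Proof.* We have $C\varepsilon=\eta\rho$, $\bar\kappa(\tau,N)\ge N\tau^{1-N}$, and $\alpha(N)\ge1$. Hence $b\le a\le q<1$, and Theorem 3.3 applies. ∎

The two remarks below are not needed for the proof.

**Remark 3.5.** The term of $b$ that is due to the stored history is the corresponding term of $a$ divided by $\sqrt N\,\alpha(N)(1+\tau)^{N-1}/\tau$. The improvement comes from not estimating the entries of an inverse matrix one at a time. Under the same angle condition, the entrywise bounds grow by a factor $(1+\tau)/\tau$ per column in [7, Lemma 3.6], and by $(\tau+\sqrt{1-\tau^2})/\tau$ in [11, Lemmas 5.3 and 5.4]. In Lemma 3.1 the factor is $1/\tau$. The same constant can be reached through Cramer's rule and Hadamard's inequality, in line with the determinant measures of independence used for secant methods [4, 10].

**Remark 3.6.** The constant in Lemma 3.1 is best possible. In $\mathbb R^m$, with canonical basis $e_1,\dots,e_m$, take $v_1=p_1=e_1$ and $\gamma_1=1$. For $i\ge2$, set

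$$v_i=\sqrt{1-\tau^2}\,\frac{p_{i-1}}{\|p_{i-1}\|}+\tau e_i,\qquad\gamma_i=-v_i^Tp_{i-1},\qquad p_i=p_{i-1}+\gamma_iv_i.$$

These unit vectors $v_i$ satisfy (3.4), and $\|p_i\|=\tau\|p_{i-1}\|$. Thus $\|\sum_i\gamma_iv_i\|=\tau^{m-1}\|\gamma_1v_1\|$. We do not claim that the factor $b$ itself is optimal.

## 4. Conclusions

The local convergence theorem for robust BoostConv follows from the error identity (3.7) and the planar inequality (3.5). The argument gives the full statement of [7], with a contraction factor that is no larger.

The result has the same limits as the original. Its hypotheses imply $\|I-BJ\|\le\delta\rho<1$, so the basic iteration (1.2) is itself locally convergent. The theorem shows that residual recombination preserves this convergence. It does not show acceleration, nor does it cover the stabilization of divergent iterations observed in [6, 7].
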